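\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\allowdisplaybreaks

\title{Screening of Partially Informed Experts by Their Peers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Each of two experts knows a closed convex set that contains the true odds of finitely many states. Both sets come from a family known to the tester, and each expert judges a contract by the worst case over the odds and over his rival's set. We show that one data point and arbitrarily small payments suffice to make both experts reveal their sets exactly, in the unique equilibrium of a contract. The family is arbitrary, provided that all but countably many of its members are singletons or have nonempty interior. Neither expert needs to be informed, or to suspect that the other is. For an expert evaluated alone, no fixed number of data points gives such a result. If every plausible forecast lies in arbitrarily small members of the family, one explicit extension of the Brier score elicits the sets without further knowledge of the family.
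\end{abstract}

\section{Introduction}

A tester, Alice, consults two experts about a future event. Each may know the true odds, know nothing, or know that the odds lie in some set. This paper asks whether Alice can find out exactly what each of them knows, even when it is common knowledge that neither knows the odds.

The literature on testing experts gives reasons for doubt. An ignorant forecaster can be calibrated \cite{FV}, and he is willing to sign any contract that all informed forecasters sign \cite{OS07}. The known ways around this include restricting the possible odds \cite{BBLR}, defining expertise as the ability to learn \cite{WZ}, and settling for forecasts that do no harm \cite{Sandroni}. With several experts, comparative tests work when one of them is informed \cite{AW,FS}. When none is, Olszewski and Sandroni \cite{OS09} show that a broad class of such tests can be jointly manipulated.

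Barreras and Riascos \cite{BR}, our starting point, observe that the fear of an informed rival can replace his presence. They pay each expert a fee plus the difference between his Brier score and his rival's. An uninformed maxmin expert declines, because in his worst case the rival announces the true odds. With a suitable fee, the same argument separates two partially informed experts whose sets are balls of different known radii. But the argument still uses a rival who announces the true odds. If all experts are known to be partially informed, nobody is able to do that. We show that screening by acceptance can then fail under every contract.

Eliciting a whole set of odds has obstacles of its own. Seidenfeld, Schervish and Kadane \cite{SSK} prove an impossibility theorem for strictly proper scoring of imprecise forecasts. A maxmin expert behaves as if he held one least favorable forecast \cite{GD,FW}, so the rest of his set stays hidden. Singh, Chau and Muandet \cite{SCM} restore strict incentives with a random scoring rule, for an expert who resolves his ambiguity separately for each draw. In the testing literature, however, the expert takes the worst case after averaging over lotteries. He then uses Alice's randomization as a hedge \cite{Bade,BHL}.

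Our main result is that a peer removes these obstacles. For any population of closed convex sets that satisfies a mild regularity condition, there is a contract whose unique equilibrium has both maxmin experts reveal their sets. It uses one data point and no fines. The experts know each other's strategies, and the population may consist entirely of very poorly informed experts.

Paying an agent according to a peer's report is familiar from Bayesian peer prediction \cite{MRZ}. It is also known that a designer can gain by introducing ambiguous devices \cite{BoseRenou,DKM}. Here there is neither a prior nor such a device. The point is that the population itself always contains enough ambiguity to sort its own members.

\section{The Model}

Let $S$ be a finite set with at least two states, and let $\Delta(S)\subset\mathbb{R}^S$ be the set of forecasts. Write $e_s$ for the forecast that is sure of $s$, $E^f$ for expectation under $f$, and $\|\cdot\|$ for the Euclidean norm.

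A \emph{type} is a nonempty closed convex set $\Theta\subseteq\Delta(S)$. An expert of type $\Theta$ knows that the true odds lie in $\Theta$, and he is \emph{informed} if $\Theta$ is a singleton.\footnote{Convexity cannot be dropped. If the only possible types are a two-point set and its convex hull, the two have the same guarantee \eqref{guarantee} from every lottery.} A \emph{population} is a nonempty family $\T$ of types. It is common knowledge that both experts' types belong to $\T$ and contain the true odds. An expert knows nothing else about his rival's type.

A \emph{contract} consists of a message space and bounded measurable payments $C_i(m,m',s)$ to expert $i=1,2$, where $m$ is his message, $m'$ is his rival's, and $s$ is the observed state. Messages are sent simultaneously. Rejecting the contract counts as one additional message, which pays its sender $0$.

A strategy $\sigma$ assigns to each type a lottery $\sigma(\Theta)$ over messages. Experts use the maxmin criterion \cite{GS}. If his rival follows $\sigma$, the \emph{guarantee} of a lottery $\xi$ for expert $i$ of type $\Theta$ is
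\begin{equation}\label{guarantee}
\inf_{\Theta'\in\T,\ f\in\Theta\cap\Theta'}\ \iint E^f\{C_i(m,m',\cdot)\}\,\mathrm{d}\sigma(\Theta')(m')\,\mathrm{d}\xi(m).
\end{equation}
The pairs $(\Theta',f)$ in this infimum are his \emph{scenarios}. A best response is a lottery that maximizes the guarantee. An \emph{equilibrium} is a pair of strategies in which every type of each expert uses a best response, as in \cite{KU}. In \cite{BR} the infimum also runs over all lotteries of the rival. Here an expert fears only what some possible type of rival actually does.

A population is \emph{regular} if all but countably many of its types are singletons or have nonempty interior in $\Delta(S)$. Every countable population is regular. So is every population made of informed experts and the partially informed experts of \cite{BR}, whose types are balls.

\section{Main Result}

\begin{proposition}\label{main}
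Let $\T$ be a regular population and let $\varepsilon>0$. There is a contract that pays each accepting expert between $\varepsilon$ and $2\varepsilon$ and has exactly one equilibrium, mixed strategies included. In this equilibrium every type accepts, every type has a unique best response, which is a single message, and different types send different messages. If $\Theta\subsetneq\Theta'$ are types in $\T$, then $\Theta$ has a strictly higher guarantee than $\Theta'$.
\end{proposition}

Alice thus learns whether each expert is informed, which of them knows more by any criterion she likes, and their pooled knowledge $\Theta_1\cap\Theta_2$.\footnote{Further experts can be added by paying each of them against expert 1, exactly as expert 2 is paid.}

The proof has three ingredients. First, Alice chooses a list $X$ of forecasts such that types can be told apart by which members of $X$ they contain. For each $x\in X$ she invites the expert to bet against $x$. If she chose by lottery which bet to execute, bets against different forecasts would hedge each other. She therefore lets the rival's type choose. The bet against $x$ is executed when the rival has a particular type $W_x$ that contains $x$, called the \emph{witness} of $x$. An expert who finds $x$ plausible must then consider the scenario $(W_x,x)$, in which his other bets are of no use. For example, with two states and the three types
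\begin{equation}\label{example}
[0.4,0.6],\qquad [0.2,0.6],\qquad [0.4,0.8],
\end{equation}
Alice can take $X=\{0.2,0.8\}$, with the two wide intervals as witnesses.

Second, there must be enough witnesses. A type can witness only one forecast, and that forecast must belong to it. Lemma \ref{witness} shows that this can always be arranged. For finite families it sharpens Bondy's theorem \cite{Bondy} that $n$ distinct sets can be told apart by $n-1$ points.

Third, the experts must not be able to settle on strategies under which some bet is never executed. If the bet against $x$ is never executed, type $W_x$ knows it, and his best response gives this away. Such a message starts a version of matching pennies between the experts. It has no pure equilibrium, and strictly concave payments rule out mixing.

The next proposition explains two features of the result. Alice pays poorly informed experts to take part, and she draws the rival from the same population.

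\begin{proposition}\label{limits}
(a) In the population \eqref{example}, no contract has an equilibrium in which, for both experts, the narrow type has a positive guarantee and the two wide types reject.

(b) Let $|S|=3$ and let $\Theta^0\subseteq\Delta(S)$ be a convex polygon with $N$ vertices. For $j=1,\dots,N$, obtain $\Theta^j$ by cutting off the $j$th corner along a line, so that the removed corners are disjoint. Suppose that expert 1 has one of these $N+1$ types, that his rival comes from another population of $k$ types whose union contains $\Theta^0$, and that Alice observes $n$ independent draws from the true odds. Assume that $N>k\,3^n$, or that $n=1$ and $N>k$. Then, for every contract and every strategy of the rival, there is $j\geq1$ such that every best response of $\Theta^0$ is also a best response of $\Theta^j$.
\end{proposition}

In part (a), the narrow type is better informed in the sense of \cite{BR}, yet he cannot be singled out by acceptance. Experts who walk away all look alike, so Alice loses her witnesses. In part (b), an expert evaluated alone is the case $k=1$. No fixed amount of data, even with a fixed finite population of outside monitors, gives strict incentives to reveal in all finite populations. With one data point, every monitor with $N-1$ types fails on the population in (b), whereas a peer, who has $N+1$ types, succeeds.

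The contract of Proposition \ref{main} depends on the population and is discontinuous. Its third ingredient is related to the modulo games of implementation theory, whose realism has been questioned \cite{Jackson}. A simpler contract is available if the population is \emph{fine}, meaning that every forecast that belongs to some type belongs to types of arbitrarily small diameter. The population of all balls of positive radius is fine, although it has no informed member. So is the population of all types.

In this contract each expert reports a nonempty closed convex set $A\subseteq\Delta(S)$. Let $\nu$ be the uniform probability on the unit sphere of $\mathbb{R}^S$, and put
\[
h_A(u)=\max_{f\in A}u\cdot f,\qquad w(A)=\frac12\int h_A\,\mathrm{d}\nu,\qquad r_A(f)=w(A)+\dist(f,A).
\]
Thus $w(A)$ is a quarter of the mean width of $A$. Let $n_A(g)$ be the unit vector from $g$ toward the nearest point of $A$, with $n_A(g)=0$ if $g\in A$. Let $g(A)$ be the point of $A$ nearest to the uniform forecast, and let $g(\text{reject})$ be the uniform forecast. Both experts are paid by
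\begin{equation}\label{simple}
C(A,m',s)=\varepsilon-w(A)^2-r_A(g)^2+2r_A(g)\,n_A(g)\cdot(e_s-g),\qquad g=g(m').
\end{equation}
For reports $\{f_1\}$ and $\{f_2\}$ this is $\varepsilon+\|e_s-f_2\|^2-\|e_s-f_1\|^2$, the Brier contract of \cite{BR}.

\begin{proposition}\label{universal}
Let $\T$ be any fine population, regular or not, and let $\varepsilon>0$. Under contract \eqref{simple}, the equilibria are exactly the profiles in which each type $\Theta$ reports $\Theta$ if $2w(\Theta)^2<\varepsilon$, rejects if $2w(\Theta)^2>\varepsilon$, and uses only these two messages in case of equality. Reporting $\Theta$ guarantees him $\varepsilon-2w(\Theta)^2$. If $\varepsilon>1$, every type reports his set.
\end{proposition}

The proof uses only two rounds of eliminating lotteries that are never best responses. Very well informed types report close to the true odds whatever their rival does, and this disciplines everybody else. Unlike the fee in \cite{BR}, a fee $\varepsilon>1$ need not be tuned to what the experts know. With a smaller fee, the contract screens by acceptance at any chosen mean width, for sets of any shape.

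\section{Conclusion}

Two maxmin experts from the same regular population can be made to reveal everything they know about the odds with a single data point. This requires neither an informed expert nor uncertainty about strategies. It does use each expert's complete ambiguity about his rival's type, subject only to that type containing the true odds. We leave open whether full revelation is possible in populations that are neither regular nor fine, and when a continuous contract can achieve it in a unique equilibrium.

\section{Appendix}

\begin{lemma}\label{witness}
Let $\F$ be any family of subsets of a countable set $Y$. There are a set $X\subseteq Y$ and distinct members $F_x\in\F$, for $x\in X$, such that $x\in F_x$ and the map $F\mapsto F\cap X$ is injective on $\F$.
\end{lemma}

\begin{proof}
We let some members of $\F$ each \emph{pick} one of their own elements, in such a way that any two members differ on a picked element. We then take $X$ to be the set of picked elements and $F_x$ to be a member that picked $x$.

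If $\F$ is finite and nonempty, this can be done with at least one member left idle. For $|\F|=1$ nobody picks. Otherwise choose $y$ that belongs to some members but not to all. Apply induction separately to the members that contain $y$ and to those that do not. An idle member of the first group picks $y$, and the second group still has an idle member.

For general $\F$, use transfinite recursion. As long as some $y$ belongs to a finite, nonzero number of the remaining members, remove those members as a \emph{block}. At limit stages keep the members that have not been removed. No $y$ is used twice, so the process stops. Apply the finite case within each block, and let an idle member of the block pick its $y$. The members of a block are now separated from each other, and $y$ separates them from every member that remained after the block was removed.

Let $\mathcal{R}$ be the family left at the end. Each element of $\bigcup\mathcal{R}$ belongs to infinitely many members of $\mathcal{R}$. Enumerate these elements, and let each in turn be picked by a member of $\mathcal{R}$ that contains it and has not yet picked. All of $\bigcup\mathcal{R}$ is then picked, so the members of $\mathcal{R}$ are separated too.
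\end{proof}

For the next lemma, let $L$ be a countable set of \emph{labels}, with centers $c_\ell\in\Delta(S)$ and weights $q_\ell>0$ that sum to one. Let $Z$ be the set of families $z=(z_\ell)_{\ell\in L}$ with $z_\ell=(a_\ell,b_\ell)\in\mathbb{R}\times\mathbb{R}^S$ and $\|z_\ell\|\leq1$.

\begin{lemma}\label{response}
Let $K_\ell\subseteq\Delta(S)$, $\ell\in L$, be closed convex sets, and suppose that $J=\{\ell:K_\ell\neq\emptyset\}$ is nonempty. Then
\[
U(z)=\inf_{\ell\in J,\ f\in K_\ell}\{a_\ell+b_\ell\cdot(f-c_\ell)\}-\sum_{k\in L}q_k\|z_k\|^2
\]
has a unique maximizer in $Z$. At the maximizer, $z_\ell=0$ for $\ell\notin J$. For $\ell\in J$, we have $a_\ell>0$, and $c_\ell+b_\ell/a_\ell$ is the point $p_\ell$ of $K_\ell$ nearest to $c_\ell$.
\end{lemma}

\begin{proof}
For $\ell\in J$ put $v_\ell=(1,p_\ell-c_\ell)$. Let $\rho=\inf_{\ell\in J}\|v_\ell\|\geq1$ and $Q=\sum_{\ell\in J}q_\ell/\|v_\ell\|^2>0$. For $f\in K_\ell$ we have $(p_\ell-c_\ell)\cdot(f-p_\ell)\geq0$. Hence
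\[
v_\ell\cdot(1,f-c_\ell)\geq\|v_\ell\|^2,
\]
with equality at $f=p_\ell$. For $0<t\leq\rho$, define $z^t_\ell=tv_\ell/\|v_\ell\|^2$ on $J$ and $z^t_\ell=0$ elsewhere. Then $z^t\in Z$ and $U(z^t)=t-Qt^2$.

Now take any $z\in Z$, and let $t$ be the infimum in $U(z)$. If $t\leq0$, then $U(z)\leq0$. If $t>0$, then $z_\ell\cdot v_\ell\geq t$ for $\ell\in J$. By Cauchy--Schwarz, $\|z_\ell\|\geq t/\|v_\ell\|$, with equality only if $z_\ell=tv_\ell/\|v_\ell\|^2$. Therefore $t\leq\rho$ and $U(z)\leq t-Qt^2$, with equality only if $z=z^t$. Finally, $t-Qt^2$ has the unique maximizer $\min\{\rho,1/(2Q)\}$ on $(0,\rho]$, and its maximum is positive.
\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{main}}

\begin{proof}
\emph{Witnesses.} Let $Y$ consist of the rational points of $\Delta(S)$ and a countable dense subset of each type that is neither a singleton nor has nonempty interior. By regularity, $Y$ is countable. Every type $\Theta$ is the closure of $\Theta\cap Y$, unless it is a singleton outside $Y$. Apply Lemma \ref{witness} to $\{\Theta\cap Y:\Theta\in\T\}$, and let $W_x$ be the closure of $F_x$. The $W_x$ are distinct types, $x\in W_x$, and for $\Theta,\Theta'\in\T$,
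\begin{equation}\label{separate}
\Theta\cap X=\Theta'\cap X\quad\Longrightarrow\quad\Theta=\Theta'\ \text{ or both are singletons outside }Y.
\end{equation}
In particular, $\Theta\cap X=W_x\cap X$ only if $\Theta=W_x$.

\medskip\noindent\emph{The contract.} Let $L$ consist of $X$ and three further labels $0,\alpha,\beta$. Put $c_x=x$ for $x\in X$, and choose the other centers and the weights arbitrarily. The message space is $Z$, with its product $\sigma$-algebra.

A message $z$ \emph{expects} $\ell$ if $a_\ell>0$. In that case $c_\ell+b_\ell/a_\ell$ is its \emph{forecast} for $\ell$. It \emph{endorses} $x\in X$ if it expects $x$ and its forecast for $x$ is $x$. It is \emph{suspect} if at least one of the following holds:
\begin{itemize}
\item[(i)] it expects $\alpha$ or $\beta$;
\item[(ii)] for some $x\in X$, it does not expect $x$ although one of its forecasts lies in $W_x$.
\end{itemize}
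Each message receives a label as follows.
\begin{itemize}
\item A message that is not suspect has label $x$ if the set it endorses is $W_x\cap X$, and label $0$ if there is no such $x$. Rejection has label $0$.
\item A suspect message of expert 1 has label $\beta$ if it expects $\beta$, and label $\alpha$ otherwise.
\item A suspect message of expert 2 has label $\beta$ if it expects $\alpha$, and label $\alpha$ otherwise.
\end{itemize}
Labels are measurable, since they are defined by countably many Borel conditions. An expert who sends $z$, and whose rival's message has label $\ell$, is paid $\varepsilon(8+R)/5$, where
\[
R=a_\ell+b_\ell\cdot(e_s-c_\ell)-\sum_{k\in L}q_k\|z_k\|^2.
\]
Since $\|(1,e_s-c_\ell)\|\leq\sqrt3$, we have $-3\leq R\leq2$. So the payment lies in $[\varepsilon,2\varepsilon]$.

\medskip\noindent\emph{Step 1: best responses are single messages.} Fix any strategy of the rival. A lottery that rejects with positive probability is improved, by a margin uniform over scenarios, if rejection is replaced by a message in $Z$. Next, let $\xi$ be a lottery on $Z$ with coordinatewise mean $\bar z$. Replacing $\xi$ by $\bar z$ raises the expectation of $R$ in every scenario by $\sum_kq_k\int\|z_k-\bar z_k\|^2\,\mathrm{d}\xi$. This is positive unless $\xi$ is a point mass.

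In any equilibrium, then, each type $\Theta'$ of the rival has a definite label $\lambda(\Theta')$. Given such an assignment $\lambda$, type $\Theta$ maximizes the function $U$ of Lemma \ref{response}, with $K_\ell$ the closed convex hull of
\[
\bigcup\{\Theta\cap\Theta':\Theta'\in\T,\ \lambda(\Theta')=\ell\}.
\]
These sets lie in $\Theta$, and $K_{\lambda(\Theta)}=\Theta$. So he has a unique best response, with the following properties.
\begin{itemize}
\item[(P1)] It expects $\ell$ if and only if some type of the rival that meets $\Theta$ has label $\ell$. In particular, it expects $\lambda(\Theta)$.
\item[(P2)] All its forecasts lie in $\Theta$. In particular, it endorses only points of $\Theta$.
\item[(P3)] It endorses $x$ if $x\in\Theta$ and some type of the rival that contains $x$ has label $x$.
\end{itemize}

\noindent\emph{Step 2: no equilibrium message is suspect.} We use (P1) repeatedly. Suppose type $\Theta$ of expert 1 has label $\alpha$. Then type $\Theta$ of expert 2 expects $\alpha$, and so has label $\beta$. Then type $\Theta$ of expert 1 expects $\beta$, and so has label $\beta$, a contradiction.

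Thus no type of expert 1 has label $\alpha$. Hence no type of expert 2 expects $\alpha$, and none has label $\beta$. Hence no type of expert 1 expects $\beta$, and none has label $\beta$. So expert 1 sends no suspect message. Finally, if type $\Theta$ of expert 2 had label $\alpha$, type $\Theta$ of expert 1 would expect $\alpha$, and his message would be suspect. So expert 2 sends no suspect message either.

\medskip\noindent\emph{Step 3: there is at most one equilibrium.} Fix an equilibrium, an expert $j$, and $x\in X$. Suppose no type of $j$ has label $x$. Then type $W_x$ of the other expert does not expect $x$. By (P1) and (P2), his message has a forecast in $W_x$. It is therefore suspect, contrary to Step 2.

So some type of $j$ has label $x$. That type endorses $W_x\cap X$, and hence contains $x$ by (P2). This holds for both experts and all $x$. By (P2) and (P3), every type $\Theta$ of either expert endorses exactly $\Theta\cap X$. By \eqref{separate}, its label is
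\[
\lambda^*(\Theta)=\begin{cases}x&\text{if }\Theta=W_x\text{ for some }x\in X,\\0&\text{otherwise.}\end{cases}
\]
Each type $\Theta$ must therefore send his unique best response to $\lambda^*$. Call it $\sigma^*(\Theta)$.

\medskip\noindent\emph{Step 4: $(\sigma^*,\sigma^*)$ is an equilibrium.} It suffices to show that $\sigma^*(\Theta)$ has label $\lambda^*(\Theta)$. By (P1), it expects neither $\alpha$ nor $\beta$. If one of its forecasts lies in $W_x$, then $\Theta$ meets $W_x$ by (P2), so it expects $x$ by (P1). Thus it is not suspect. By (P2) and (P3) it endorses exactly $\Theta\cap X$, so its label is $\lambda^*(\Theta)$.

\medskip\noindent\emph{Step 5: revelation.} Suppose $\sigma^*(\Theta)=\sigma^*(\Theta')$. Then $\Theta\cap X=\Theta'\cap X$. The common message has at least one forecast, and this forecast lies in $\Theta\cap\Theta'$. By \eqref{separate}, $\Theta=\Theta'$.

If $\Theta\subsetneq\Theta'$, every scenario of $\Theta$ is a scenario of $\Theta'$. So $\sigma^*(\Theta')$ guarantees type $\Theta$ at least as much as it guarantees type $\Theta'$. The unique best response of $\Theta$ is a different message, and therefore guarantees him strictly more.
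\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{limits}}

\begin{proof}
(a) Suppose there is such an equilibrium. Let $\xi$ be the lottery of expert 1's narrow type, with guarantee $\gamma>0$. Against a rival who rejects, the expected payment from $\xi$ is an affine function of the odds, and it is at least $\gamma$ on $[0.4,0.6]$. Being monotone, it is at least $\gamma$ on one of the two wide intervals. That wide type meets the narrow rival only when the odds lie in $[0.4,0.6]$, and these are also scenarios of the narrow type. So $\xi$ guarantees the wide type at least $\gamma$, and rejecting is not a best response.

(b) Let $\T'$ be the rival's population. A scenario $(\Theta',f)$ defines a probability on $\T'\times S^n$, the product of the point mass at $\Theta'$ with $n$ copies of $f$. Let $M_j$ be the convex hull of the probabilities defined by the scenarios of $\Theta^j$. It is nonempty and compact, and $M_j\subseteq M_0$.

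Given the rival's strategy, each lottery of expert 1 defines a vector $v$ of expected payments indexed by $\T'\times S^n$. Its guarantee for $\Theta^j$ is $\min_{\mu\in M_j}\mu\cdot v$. These vectors form a bounded convex set $V$. The minimax theorem for a bilinear function on two convex subsets of a Euclidean space, one of them compact \cite{Fan}, gives $\mu^*\in M_0$ with
\[
\sup_{v\in V}\min_{\mu\in M_0}\mu\cdot v=\sup_{v\in V}\mu^*\cdot v=:\gamma.
\]
By Carath\'eodory's theorem, $\mu^*$ is a mixture of at most $k\,3^n$ scenarios. If $n=1$, then $k$ scenarios suffice, because those with the same $\Theta'$ can be merged by averaging their odds in the convex set $\Theta^0\cap\Theta'$. In both cases fewer than $N$ forecasts are involved. Some corner $j$ contains none of them, so $\mu^*\in M_j$. Type $\Theta^j$ can therefore guarantee at most $\gamma$. Since $M_j\subseteq M_0$, every best response of $\Theta^0$ guarantees him at least $\gamma$.
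\end{proof}

\noindent\textbf{PROOF OF PROPOSITION \ref{universal}}

\begin{proof}
The function $w$ vanishes on singletons and is strictly increasing under inclusion. On segments it is a fixed positive multiple of length. Hence, for a constant $\kappa$ that depends only on $|S|$,
\[
\diam(A)/\kappa\leq w(A)\leq\diam(A)/2.
\]
In particular $2w(A)^2\leq1$ and $0\leq r_A\leq3$ on $\Delta(S)$.

Let $\Pi(m,g,f)$ be the expected payment from message $m$ when the odds are $f$ and the rival's message $m'$ has $g(m')=g$. For a set $A$, it is given by \eqref{simple} with $f$ in place of $e_s$. The function $r_A$ is nonnegative, convex and $1$-Lipschitz, with subgradient $-n_A(g)$ at $g$. So $-2r_A(g)n_A(g)$ is a subgradient of $r_A^2$ at $g$, and
\begin{equation}\label{tangent}
0\leq\Pi(A,g,f)-\left[\varepsilon-w(A)^2-r_A(f)^2\right]\leq12\|f-g\|.
\end{equation}
Call a strategy $\sigma$ \emph{accurate} if, for every $f$ that belongs to some type and every $\eta>0$, some type $\Theta'\ni f$ satisfies $\int\|f-g(m)\|\,\mathrm{d}\sigma(\Theta')(m)<\eta$.

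\medskip\noindent\emph{Step 1: a strategy made of best responses is accurate.} We claim that there is $c>0$ such that, for all $m,g,f$,
\begin{equation}\label{dominance}
\Pi(m,g,f)\leq\varepsilon+\|f-g\|^2-c\|f-g(m)\|^2.
\end{equation}
For rejection, any $c\leq\varepsilon/2$ works. For a set $A$, put $p=g+r_A(g)n_A(g)$, so that $\dist(p,A)\leq w(A)$. Expanding $\|f-p\|^2$ and using $\|n_A(g)\|\leq1$ gives
\[
\Pi(A,g,f)\leq\varepsilon+\|f-g\|^2-\|f-p\|^2-w(A)^2.
\]
Also $\|f-g(A)\|\leq\|f-p\|+(1+\kappa)w(A)$. By Cauchy--Schwarz, any $c\leq1/(1+(1+\kappa)^2)$ works. This proves \eqref{dominance}.

Let $f_0$ belong to a type $\Theta'$ of diameter at most $\delta$, and let $\xi$ be a best response of $\Theta'$ to some strategy. Reporting $\{f_0\}$ yields $\varepsilon+\|f-g\|^2-\|f-f_0\|^2$. So, in any scenario with odds $f\in\Theta'$, switching from $\xi$ to $\{f_0\}$ gains at least
\[
c\int\|f-g(m)\|^2\,\mathrm{d}\xi(m)-\delta^2.
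\]
This expression is continuous in $f$ and $\Theta'$ is compact, so it must be nonpositive at some $f\in\Theta'$. It follows that $\int\|f_0-g(m)\|\,\mathrm{d}\xi(m)\leq\delta+\delta/\sqrt c$. Since $\T$ is fine, $\delta$ can be taken arbitrarily small.

\medskip\noindent\emph{Step 2: best responses to an accurate strategy.} Let type $\Theta$ use a lottery over sets $A$, and write $E$ for expectation over $A$. By \eqref{tangent}, his guarantee against an accurate strategy is exactly
\[
\varepsilon-E[w(A)^2]-\max_{f\in\Theta}E[r_A(f)^2].
\]
For the report $\Theta$ this is $\varepsilon-2w(\Theta)^2$. In general, put $\bar w=E[w(A)]$ and $d=\max_{f\in\Theta}E[\dist(f,A)]$. For a unit vector $u$, choose $f\in\Theta$ with $u\cdot f=h_\Theta(u)$. Then $h_\Theta(u)\leq h_A(u)+\dist(f,A)$, so $h_\Theta(u)\leq E[h_A(u)]+d$. Integrating over $u$ gives $w(\Theta)\leq\bar w+d/2$. By Jensen's inequality,
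\begin{align*}
E[w(A)^2]+\max_{f\in\Theta}E[r_A(f)^2]&\geq\bar w^2+(\bar w+d)^2\\
&=2(\bar w+d/2)^2+d^2/2\ \geq\ 2w(\Theta)^2.
\end{align*}
Equality requires $d=0$ and $\bar w=w(\Theta)$. The first condition, applied to a countable dense subset of $\Theta$, gives $A\supseteq\Theta$ almost surely. The second then gives $A=\Theta$ almost surely, because $w$ is strictly increasing.

So reporting $\Theta$ is the unique best lottery over sets. Rejecting with probability $\pi$ multiplies the guarantee by $1-\pi$. The best responses are therefore exactly those described in the proposition.

\medskip\noindent\emph{Step 3: equilibria.} By Steps 1 and 2, every equilibrium has the stated form. Conversely, a strategy of that form is accurate, since all sufficiently small types report their own sets. By Step 2, any pair of such strategies is an equilibrium.
\end{proof}

\end{document}
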